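# What a boosted Mahalanobis distance metric learns from a large sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The base-learner of the boosting algorithm BoostMDM alternates between finding nearest hits and misses and refitting a metric matrix. We determine what it learns from $N\to\infty$ samples in $\mathbb R^n$ under two models. In both, any fixed number of iterations returns the Euclidean metric in the limit. For classes with bounded supports and $n\ge3$, the iterates follow a gradient flow on the time scale $N^{1/n}$ and end at the metric that minimizes a weighted surface area of the classes. For Gaussian classes and $n\ge5$, they move away from whitening on the time scale $N^{2/n}$ and degenerate in finite rescaled time. For two Gaussian classes, this can raise the nearest neighbor error above the Cover–Hart limit, which every fixed nonsingular metric attains.

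**Keywords:** Distance metric learning; Nearest hits and misses; Minimal surface area position

## 1. Introduction

Several methods build a Mahalanobis metric from differences between neighboring samples. Examples are nonparametric discriminant analysis [1,2] and marginal Fisher analysis (MFA) [3]. Since the neighbors depend on the metric, it is natural to recompute them and repeat. This is done for local metrics in [4], for large margin nearest neighbors in [5], and in iterative RELIEF [6] and its generalization [7]. The last two come with convergence results for a fixed sample and a suitable kernel width.

Chang [8] uses an iterated MFA as the base-learner of BoostMDM and BoostMDM-K, and observes that iterating usually improves accuracy. The analysis there concerns the outer boosting loop. The inner iteration is cut off after ten steps, and its limit is not identified. We ask: *which property of the class distributions does this iteration estimate?* To our knowledge, the question has not been studied.

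First-order asymptotics give no answer. In a large sample, neighbor differences are nearly isotropic in whatever metric selected them, so every metric is nearly a fixed point. The motion comes from lower-order terms, and these produce two opposite behaviors.

First, class boundaries stabilize the iteration. Its limit is a weighted version of Petty's minimal surface area position [9,10] from convex geometry.

Second, Gaussian tails destabilize it. For a common covariance $\Sigma$, the metric moves, up to scale, along $I-s\Sigma^{-1}$ with $s$ increasing. It therefore suppresses the direction that whitening would weight most.

Section 2 states and develops these results. Section 3 relates them to earlier work, Section 4 gives examples, and Section 5 concludes. The probabilistic estimates are proved in the appendices.

## 2. The large-sample analysis

### 2.1. The iteration

Let $(x_i,y_i)$, $i\ge1$, be i.i.d., with $x_i\in\mathbb R^n$ and finitely many classes. The first $N$ pairs form the training set. Let $f_y$ be the density of class $y$ multiplied by its prior $\pi_y>0$, and put $f_{-y}=\sum_{y'\ne y}f_{y'}$. We consider two models.

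- **(B)** $n\ge3$ and $f_y=\varphi_y1_{\Omega_y}$. Here $\Omega_y$ is a bounded open set with Lipschitz boundary, and $\varphi_y$ is a positive $C^2$ function on $\mathbb R^n$. The supports may overlap in any way.
- **(G)** $n\ge5$ and class $y$ is Gaussian with mean $\mu_y$ and covariance $\Sigma_y\succ0$.

Fix $k\ge1$. For $M\succ0$, let $\mathrm{hit}_M(i)$ index the $k$ other samples of class $y_i$ nearest to $x_i$ in the $M$-distance. Ties are broken by index, and all candidates are used if there are fewer than $k$. Define

$$C(M)=\frac1{Nk}\sum_{i=1}^N\ \sum_{j\in\mathrm{hit}_M(i)}(x_j-x_i)(x_j-x_i)^T .$$

Define $A(M)$ in the same way from the $k$ nearest misses, that is, samples of other classes.

In the first boosting round, the base-learner [8, Algorithm 1] starts from $Q_0=I$ and sets $Q_{l+1}=LL^T$. The columns of $L$ are the generalized eigenvectors of $(A(Q_l)-C(Q_l),\,C(Q_l))$ with positive eigenvalue, normalized by $L^TC(Q_l)L=I$. Thus, whenever $A(Q_l)\succ C(Q_l)\succ0$,

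$$Q_{l+1}=C(Q_l)^{-1}.\tag{1}$$

If the base-learner stops at such a $Q_l\succ0$, its output has full rank and positive average hypothesis margin. Boosting then ends after one round and returns a positive multiple of $Q_l$. Our results therefore describe the whole of BoostMDM ($k=1$) and of BoostMDM-K ($k_h=k_m=k$), without regularization.

We assume throughout that

$$\sum_y\int_{f_y>0}f_y\,f_{-y}^{-2/n}>\sum_y\int f_y^{1-2/n},\tag{2}$$

where $0^{-2/n}=\infty$. For two classes, the difference of the two sides is $\int_{f_1+f_2>0}(f_1-f_2)(f_2^{-2/n}-f_1^{-2/n})$. Hence (2) holds for **every two-class problem** in either model unless $f_1=f_2$ almost everywhere.

### 2.2. A uniform expansion of the scatter matrices

Write $\overline M=(\det M)^{-1/n}M$, and let $\mathcal P$ be the set of positive definite matrices of determinant one. Put

$$h=N^{-1/n},\qquad H=h^2\,\overline M^{-1},\qquad \tilde C=H^{-1/2}C(M)H^{-1/2},\qquad \tilde A=H^{-1/2}A(M)H^{-1/2}.$$

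We call $H$ the *bandwidth* of $M$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ have product $N^{-2}$, and they give the squared semi-axes of a typical neighborhood. Call $M$ *$K$-admissible* if

- $\lambda_1\le K\lambda_n$, under (B);
- $\lambda_2\le K\lambda_n$ and $\lambda_1\le K$, under (G).

Under (G), one axis of the neighborhood need not shrink at all.

Let $\omega$ be the volume of the unit ball, and define

$$\psi(m)=\frac1k\Pr\{\mathrm{Poisson}(m)<k\},\qquad \kappa_s=\int|z|^s\psi(\omega|z|^n)\,dz,\qquad a=\frac{\kappa_2}{n}\sum_y\int f_y^{1-2/n}.$$

Under (B), let $d\sigma=\varphi_y^{1-3/n}d\mathcal H^{n-1}$ on the disjoint union of the boundaries $\partial\Omega_y$, and let $\nu$ be the outer unit normal. Put

$$\mathrm{Per}(M)=\int\sqrt{\nu^TM^{-1}\nu}\,d\sigma,\qquad S(M)=\int\frac{\nu\nu^T}{\sqrt{\nu^TM^{-1}\nu}}\,d\sigma .$$

For $M\in\mathcal P$, $\mathrm{Per}(M)$ is the total weighted surface area of the sets $M^{1/2}\Omega_y$. Under (G), put

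$$J=\frac{4\kappa_4}{a\,n(n+2)(n-4)}\sum_y\Big(\int f_y^{1-4/n}\Big)\Sigma_y^{-1}.$$

**Theorem 1.** *There are constants $\beta>0$, $\beta'$ and $\beta''$ with the following property. For each $K$, almost surely as $N\to\infty$, and uniformly over $K$-admissible $M\in\mathcal P$,*

$$\tilde C/a=\big(1+\beta'h\,\mathrm{Per}(M)\big)I-\beta h\,M^{-1/2}S(M)M^{-1/2}+o(h)\quad\text{under (B)},\tag{3}$$

$$\tilde C/a=\big(1+\beta''\,\mathrm{tr}(HJ)\big)I+H^{1/2}JH^{1/2}+O(\lambda_1^{6/5})\quad\text{under (G)}.\tag{4}$$

*The implied constant in (4) is not random.*

**Proof.** See Appendix B.

**Theorem 2.** *For each $K$ there is $\varepsilon_K>0$ such that, almost surely for all large $N$, we have $A(M)\succ C(M)\succ0$ for every $K$-admissible $M$ with $\lambda_1\le\varepsilon_K$.*

**Proof.** See Appendix C.

So (1) applies at all these metrics. Inverting (3) and (4) and normalizing the determinant gives, uniformly on compact subsets of $\mathcal P$,

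$$\overline{C(M)^{-1}}=M+h\beta\Big(S(M)-\tfrac1n\mathrm{Per}(M)M\Big)+o(h)\quad\text{under (B)},\tag{5}$$

$$\overline{C(M)^{-1}}=M-h^2\Big(J-\tfrac1n\mathrm{tr}(M^{-1}J)M\Big)+o(h^2)\quad\text{under (G)}.\tag{6}$$

**Corollary 3.** *If the number of iterations is $o(N^{1/n})$ under (B), or $o(N^{2/n})$ under (G), the normalized output tends to $I$ almost surely. The same holds if the iteration stops once the relative change falls below a fixed positive tolerance.*

**Proof.** Near $I$, one step moves the normalized metric by $O(h)$ or $O(h^2)$, respectively. Also, $Q_1$ and $Q_2$ both equal $a^{-1}h^{-2}(I+o(1))$, so a fixed tolerance is met by the second step. □

### 2.3. Classes with bounded supports

**Theorem 4.** *Under (B), $\mathrm{Per}$ has a unique minimizer $M^*$ on $\mathcal P$. The solution of*

$$\dot M=\beta\Big(S(M)-\tfrac1n\mathrm{Per}(M)M\Big),\qquad M(0)=I,\tag{7}$$

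*exists for all $t\ge0$ and tends to $M^*$. Almost surely, the sequence $(Q_l)$ is eventually constant for every large $N$, and*

$$\sup_{l\ge0}\big\|\overline{Q_l}-M(lN^{-1/n})\big\|\longrightarrow0 .$$

In particular, the final metric tends to $M^*$. If $M^*\ne I$, order $N^{1/n}$ iterations are necessary and sufficient to come within a given small distance of it.

**Proof.** The integral $\int|\nu\cdot u|\,d\sigma$ is positive for each unit vector $u$, because the supports have projections of positive area. By compactness, $\mathrm{Per}(M)\ge c\|M^{-1}\|^{1/2}$. The sublevel sets of Per in $\mathcal P$ are therefore compact.

Two distinct points of $\mathcal P$ are joined by a curve $M_r^{-1}=M^{-1/2}e^{rE}M^{-1/2}$, with $E\neq0$ symmetric and traceless. Along it, the integrand of Per is $|w|$, where $w=e^{rE/2}M^{-1/2}\nu$. We have

$$\frac{d^2|w|}{dr^2}=\frac{|Ew|^2}{2|w|}-\frac{(w^TEw)^2}{4|w|^3}\ge\frac{|Ew|^2}{4|w|}.$$

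The normals span $\mathbb R^n$, so Per is strictly convex along the curve. It thus has exactly one critical point $M^*$, its minimizer.

Since $\mathrm{tr}(M^{-1}S(M))=\mathrm{Per}(M)$, the flow (7) preserves $\mathcal P$. It satisfies $\frac d{dt}\mathrm{Per}(M)=-\Delta(M)$, where

$$\Delta(M)=\frac\beta2\Big\|M^{-1/2}S(M)M^{-1/2}-\tfrac1n\mathrm{Per}(M)I\Big\|_F^2 .$$

This vanishes only at $M^*$. Compactness of the sublevel sets gives global existence and $M(t)\to M^*$.

By (5), the iteration is an Euler scheme for (7) with step $h$ and local error $o(h)$. Gronwall's inequality gives uniform convergence for $lh\le T$, for each fixed $T$.

For later times, fix $\varepsilon>0$ and let $\mathcal L=\{\mathrm{Per}\le\mathrm{Per}(M^*)+2\varepsilon\}$. On $\mathcal L$, one step changes Per by $-h\Delta(M)+o(h)$. For large $N$, this change is less than $\varepsilon$, and it is negative wherever $\mathrm{Per}\ge\mathrm{Per}(M^*)+\varepsilon$. Hence $\mathcal L$ is invariant. Both the flow and the iteration enter $\mathcal L$ by a fixed time $T$, and $\mathcal L$ shrinks to $M^*$ as $\varepsilon\to0$. This proves uniformity in $l$.

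Termination follows by the determinant argument of Rousseeuw and Van Driessen [11]. Nearest hits minimize the sum of squared distances, so

$$\mathrm{tr}\big(Q_{l+1}C(Q_{l+1})\big)\le\mathrm{tr}\big(Q_{l+1}C(Q_l)\big)=n .$$

The arithmetic–geometric mean inequality gives $\det C(Q_{l+1})\le\det C(Q_l)$, with equality only if the two matrices coincide. For a given sample, $C$ takes finitely many values. □

### 2.4. Gaussian classes

Suppose that $J$ is not a multiple of $I$. For $0\le s<1/\|J\|$, define

$$t(s)=\int_0^s\det(I-rJ)^{-1/n}dr,\qquad M(t(s))=\overline{I-sJ}.$$

The largest eigenvalue of $J$ has multiplicity less than $n$. Hence $t^*=t(1/\|J\|)$ is finite, and $\|M(t)^{-1}\|\to\infty$ as $t\uparrow t^*$.

**Theorem 5.** *Under (G), with $J$ as above, the following hold almost surely.*

*(i) For each $T<t^*$, we have $\max_{l\le TN^{2/n}}\|\overline{Q_l}-M(lN^{-2/n})\|\to0$.*

*(ii) Suppose that the largest eigenvalue of $J$ is simple, with unit eigenvector $v$. For each sufficiently small $\varepsilon>0$ there are sample-dependent indices $l_N=(t^*+o(1))N^{2/n}$ at which the bandwidth of $Q_{l_N}$ is*

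$$H=b_N\,vv^T+o(1),\qquad \varepsilon\le b_N\le2\varepsilon .$$

*All iterates up to $l_N$ are $K$-admissible for a fixed $K$.*

Part (ii) follows the iteration out of every compact subset of $\mathcal P$, up to condition numbers of order $N^{2/(n-1)}$. At that point, the neighborhoods no longer shrink in direction $v$.

**Proof.** (i) Differentiation shows that $\dot M=-J+\frac1n\mathrm{tr}(M^{-1}J)M$. Apply (6) and Gronwall's inequality.

(ii) Put $G=J^{1/2}HJ^{1/2}$, with eigenvalues $\eta_1\ge\dots\ge\eta_n$, and let $q=\eta_2/\eta_1$. Initially $G=h^2J$ and $q=q_0<1$. Set

$$c_0=(1-q_0)/4,\qquad K_0=e^{2+1/c_0}\,\mathrm{cond}(J),\qquad K=K_0\,\mathrm{cond}(J).$$

Consider the steps taken while

$$q\le q_0,\qquad \eta_2/\eta_n\le K_0,\qquad \eta_1\le\varepsilon\|J\|.\tag{8}$$

For small $\varepsilon$, Theorems 1 and 2 apply with this $K$. The next value of $G$ therefore satisfies

$$G'\propto G+G^2+G^{1/2}EG^{1/2},\qquad \|E\|=O(\eta_1^{6/5}),\qquad \det G'=\det G.\tag{9}$$

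By the min–max principle,

$$\ln(\eta_j'/\eta_j)=\eta_j-\tfrac1n\mathrm{tr}\,G+O(\eta_1^{6/5}).\tag{10}$$

For small $\varepsilon$, this gives $2c_0\eta_1\le\ln(\eta_1'/\eta_1)\le2\eta_1$ and $\ln(q'/q)\le-2c_0\eta_1$. Hence, for $0<\alpha\le1$,

$$\frac1{\eta_1}-\frac1{\eta_1'}\ge c_0,\qquad (\eta_1')^{1/5}-\eta_1^{1/5}\ge\tfrac25c_0\eta_1^{6/5},\qquad q^\alpha-(q')^\alpha\ge\alpha c_0\eta_1q^\alpha.\tag{11}$$

Summing over the steps yields

$$\sum\eta_1^{6/5}=O(\varepsilon^{1/5}),\qquad \sum\eta_1q^\alpha\le\frac1{\alpha c_0}.\tag{12}$$

By (10) and (12), $\ln(\eta_2/\eta_n)$ increases in total by at most $\sum\eta_2+O(\varepsilon^{1/5})\le1/c_0+1$. So the first two conditions in (8) persist. By (11), the third fails at a finite index $l_N$, where $\varepsilon\|J\|<\eta_1\le2\varepsilon\|J\|$.

Part (i) gives $\liminf l_Nh^2\ge t^*$. At rescaled time $t<t^*$, it also gives $\eta_1=h^2(\|J^{1/2}M(t)^{-1}J^{1/2}\|+o(1))$. By (11), at most $1+1/(c_0\eta_1)$ steps then remain. Letting $t\uparrow t^*$ shows that $l_Nh^2\to t^*$.

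It remains to follow the leading eigenvector, which starts at $v$. Write the right-hand side of (9) in blocks along the leading eigenvector of $G$ and its orthogonal complement. The diagonal blocks have a spectral gap of order $\eta_1$. The off-diagonal block has norm at most $\sqrt{\eta_1\eta_2}\,\|E\|$. One step thus rotates the eigenvector by

$$O\big(q^{1/2}\eta_1^{6/5}\big)=O\big(\eta_2^{1/5}\,\eta_1q^{3/10}\big).$$

Since $\eta_2\le K_0\eta_n=O(h^2)$, the total rotation is $O(h^{2/5})$ by (12). At step $l_N$ we therefore have $G=\eta_1vv^T+o(1)$. Take $b_N=\eta_1/\|J\|$. □

### 2.5. The generalization error

Let $er(M)$ be the error probability, given the training set, of the nearest neighbor classifier with the $M$-distance. For two classes, the Cover–Hart limit [12] is $R_{NN}=\int2f_1f_2/(f_1+f_2)$.

**Theorem 6.** *Let $n\ge5$, and consider two equally likely Gaussian classes with common covariance $\Sigma$. Suppose that the smallest eigenvalue of $\Sigma$ is simple and that its eigenvector is not orthogonal to $\mu_1-\mu_2$. Then $er(M)\to R_{NN}$ almost surely for each fixed $M\succ0$. In contrast, there are $\delta>0$ and sample-dependent indices $l_N=(t^*+o(1))N^{2/n}$ such that, almost surely,*

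$$\liminf_{N\to\infty}er(Q_{l_N})\ge R_{NN}+\delta .$$

**Proof.** See Appendix D.

## 3. Discussions

### 3.1. Comparisons with related results

The closest algorithmic results are the fixed-sample convergence theorems of [6,7]. They concern smoothed neighbor assignments and do not identify a population limit. Theorem 4 treats hard assignments and gives the limit, the whole trajectory, and the order of the number of iterations needed to approach the limit. Whitening once by the nearest-hit scatter matrix is due to Bressan and Vitrià [2].

The closest probabilistic results are expansions of scalar neighbor statistics for a fixed metric. Percus and Martin [13] treat closed manifolds. Liitiäinen, Lendasse and Corona [14] obtain a boundary correction, and Berrett, Samworth and Yuan [15] expand the bias of entropy estimates for smooth densities. Our calculation of expectations uses the same ideas of local expansion and half-space approximation.

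The iteration, however, is driven by the traceless part of $\tilde C$, evaluated at metrics that depend on the sample. Theorem 1 identifies this part uniformly, including at degenerating metrics. Its sign explains the two behaviors. A boundary shortens neighbor differences in the normal direction, whereas Gaussian tails lengthen them in the directions where the density falls fastest.

For one convex body with constant weight, the minimizer $M^*$ and its equation $S(M^*)\propto M^*$ are due to Petty [9]; see also [10]. What is new here is that a metric learning algorithm converges to this position.

### 3.2. Cases not covered

The dimension and $k$ are fixed. The results therefore say nothing about the undersampled experiments of [8], and they do not cover its Gaussian-weighted variant BoostMDM-G.

The restrictions on $n$ ensure that the drift, of size $N^{-1/n}$ or $N^{-2/n}$, exceeds sampling fluctuations of size $N^{-1/2}$. We make no claim in lower dimensions. Theorem 6 exhibits harmful iterates but does not determine what happens after them.

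## 4. Examples

**Parallel slabs.** Take the uniform distribution on the unit cube. Cut the cube orthogonally to the first axis into $m\ge2$ slabs with alternating labels. Then

$$\mathrm{Per}(M)=2m\sqrt{(M^{-1})_{11}}+2\sum_{j\ge2}\sqrt{(M^{-1})_{jj}} .$$

Hadamard's inequality and the arithmetic–geometric mean inequality give $M^*\propto\mathrm{diag}(m^2,1,\dots,1)$. Here the iteration finds the relevant feature.

**A common support in three dimensions.** For $n=3$, the weight $\varphi_y^{1-3/n}$ equals one. If two distinct classes are both supported on the box $\prod_j[0,s_j]$, the same calculation gives $M^*\propto\mathrm{diag}(s_1^{-2},s_2^{-2},s_3^{-2})$. The algorithm learns to divide each feature by its range, whatever the class densities are.

**One informative Gaussian feature.** Take $n=5$, equal priors, means $\pm(1,0,0,0,0)^T$ and $\Sigma=\mathrm{diag}(1,4,4,4,4)$. Whitening gives the informative feature four times the weight of each other feature. Along the iteration, its relative weight is $(1-r)/(1-r/4)$, where $r=s\|J\|$ runs from $0$ to $1$. Theorem 6 applies.

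## 5. Conclusion

In large samples, the base-learner of BoostMDM is governed by lower-order terms of the nearest-hit scatter matrix. It minimizes a weighted surface area when the classes have sharp boundaries, and it reverses whitening when they are Gaussian. The low-dimensional cases, and the Gaussian trajectory after time $t^*$, remain open.

## Appendix A. Concentration estimates

Constants may depend on the distribution, $k$ and $K$. Put $\langle x\rangle=1+|x|$ and $\Lambda=\ln^2N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$, uniformly in the metric concerned. We use three standard results.

- **Moment inequality** [16, Theorem 2]. Let $Z$ be a function of independent samples, and let $Z^{(i)}$ be its value when sample $i$ is redrawn. Put $V=\sum_i\mathbb E'(Z-Z^{(i)})^2$, where $\mathbb E'$ averages over the redrawn sample. Then $\|Z-\mathbb EZ\|_p\lesssim\sqrt p\,\|\sqrt V\|_p$ for $p\ge2$.
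- **Stone's lemma** [17, Lemma 11.1 and Corollary 11.1]. In the absence of distance ties, a point is among the $k$ nearest neighbors of at most $k\gamma_n$ others. Also, for a probability measure $\mu$ with a density and any $x'$, we have $\mu\{x:\mu(B(x,|x-x'|))\le t\}\le\gamma_nt$. The constant $\gamma_n$ depends only on $n$, so both statements hold for every $M$-distance.
- **Relative deviations** [18, Theorem 5.1]. For a fixed Vapnik–Chervonenkis class, w.o.p. every set with expected count $e$ contains between $e/2-\Lambda/4$ and $2e+\Lambda$ samples.

Consequently, the following event $\mathcal E$ holds w.o.p.:

- $|x_i|\le\ln N$ for all $i\le N$;
- every ellipsoid $U$ with $N\int_Uf_y\ge\Lambda$ contains at least $k+2$ samples of class $y$;
- every ellipsoid of volume $O(1/N)$ contains $O(\Lambda)$ samples.

Fix a class, and write $f=f_y$. For a function $g\ge0$, let $m_g(r)=\int_{|z|\le r}g$. Put $g_x(z)=f(x+H^{1/2}z)$, and let $R_x(m)$ be the least $r$ with $m_{g_x}(r)\ge m$. Since $\det H^{1/2}=1/N$, the number $m_{g_x}(r)$ is the expected count of class $y$ in the corresponding ellipsoid.

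**Lemma 7.** *Let $M$ be admissible. Under (B), $R_x(m)\lesssim m^{1/n}$ for $x\in\Omega_y$ and $m\le\pi_yN$. Under (G), for $m\le\pi_yN/2$,*

$$R_x(m)\lesssim\langle x\rangle\min\Big\{\Big(\frac m{f(x)}\Big)^{1/n}+\Big(\frac{m\sqrt{\lambda_1}}{f(x)}\Big)^{1/(n-1)},\ N^{1/(n-1)}\Big\}.$$

**Proof.** The first claim follows from the interior cone property. For a Gaussian class,

$$\tfrac12\big(f(x+\xi)+f(x-\xi)\big)=f(x)\,e^{-\xi^T\Sigma_y^{-1}\xi/2}\cosh\big(\xi^T\Sigma_y^{-1}(x-\mu_y)\big).\tag{A.1}$$

Take $\xi=H^{1/2}z$ and integrate over $\{|z|\le r,\ |\xi|\le1\}$. This gives

$$m_{g_x}(r)\gtrsim f(x)\,r^{n-1}\min(r,\lambda_1^{-1/2})\qquad\text{for } r\le\lambda_n^{-1/2}.$$

So a constant multiple of the first expression in the minimum bounds $R_x(m)$, provided that this multiple is at most $\lambda_n^{-1/2}$. In every case $R_x(m)\lesssim\langle x\rangle\lambda_n^{-1/2}$, because a fixed Euclidean ball carries half of the class. Finally, $N^{-2}=\det H\lesssim\lambda_n^{n-1}$. □

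**Lemma 8.** *For each fixed admissible $M$, we have $\|\tilde C-\mathbb E\tilde C\|\le N^{-0.49}$ w.o.p.*

**Proof.** Let $Z$ be an entry of $N\tilde C$. Let $R_i=R_{x_i}(\Lambda)$, computed for class $y_i$. On $\mathcal E$, the rescaled hit differences at $x_i$ have length at most $R_i$, even after one other sample is deleted.

By Stone's lemma, the squared change in $Z$ on deleting $x_i$ is $O(R_i^4+\sum_jR_j^4)$, where the sum is over those $j$ with $i\in\mathrm{hit}_M(j)$. The same bound applies to inserting the redrawn sample. That sample becomes a nearest hit of $x_j$ with probability at most $\Lambda/N$. Hence, on $\mathcal E$,

$$V\lesssim N\,\mathbb ER_1^4+\Lambda\sum_jR_j^4 .$$

Under (B), this is at most $N\Lambda^{O(1)}$. Under (G), Lemma 7 and $n\ge5$ give

$$R_x(\Lambda)^4\lesssim\Lambda\langle x\rangle^4\min(1/f(x),N).$$

Thus $\mathbb ER_1^4\le\Lambda^{O(1)}$, and $R_j^4\lesssim N\Lambda^3$ when $|x_j|\le\ln N$. By Bernstein's inequality, again $V\le N\Lambda^{O(1)}$ w.o.p.

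Every moment of $V$ is polynomially bounded in $N$, so the exceptional event is negligible. Apply the moment inequality and Markov's inequality with $p$ arbitrarily large. □

**Lemma 9.** *Suppose that (3), (4), or a bound $\tilde A\succeq cI$ for small $\lambda_1$, holds w.o.p. for each fixed $2K$-admissible metric. Then, almost surely for large $N$, it holds for all $K$-admissible metrics simultaneously, with an additional error $O(1/N)$ and any threshold on $\lambda_1$ halved.*

**Proof.** Let $D$ be $C$ or $A$. Nearest neighbors minimize distances, so $\mathrm{tr}(MD(M))\le\mathrm{tr}(MD(M'))$. Adding the same inequality with $M$ and $M'$ exchanged gives

$$\mathrm{tr}\big((M'-M)(D(M)-D(M'))\big)\ge0 .$$

Admissible $M\in\mathcal P$ satisfy $\|M\|,\|M^{-1}\|\le N$ for large $N$. Let $\tau=N^{-10}$, and take a $\tau^2$-net of the symmetric matrices of norm at most $2N$. The net has polynomial size. By the Borel–Cantelli lemma, the assumed bound eventually holds at all its $2K$-admissible points.

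Given $M$ and a unit vector $u$, choose net points $M_\pm$ within $\tau^2$ of $M\pm\tau uu^T$. On $\mathcal E$ we have $\|D\|\lesssim\Lambda$, and so

$$u^TD(M_+)u-O(\tau\Lambda)\le u^TD(M)u\le u^TD(M_-)u+O(\tau\Lambda).$$

Here $\tau\Lambda\le N^{-5}u^THu$. The bandwidth and the main terms change by a relative amount $O(N^{-5})$ between $M$ and $M_\pm$. The bound therefore passes to $M$. □

## Appendix B. Proof of Theorem 1

Under (B) we have $N^{-0.49}=o(h)$. Under (G) we have $N^{-0.49}\le\lambda_1^{6/5}$, since $\lambda_1\ge N^{-2/5}$. By Lemmas 8 and 9, it suffices to expand $\mathbb E\tilde C$. Define

$$\Phi(g)=\int zz^T\,\psi(m_g(|z|))\,g(z)\,dz .$$

This functional depends only on the even part of $g$, and $\Phi(1)=\kappa_2I/n$. The function $\psi$ and its first two derivatives are $O(e^{-m/2})$.

Conditioning on two samples shows that $\mathbb E\tilde C=\sum_y\int f_y(x)\Phi(g_x)\,dx$, provided that $\psi$ is replaced by

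$$\psi_N(m)=\frac{N-1}{Nk}\Pr\{\mathrm{Bin}(N-2,m/N)<k\}.$$

Comparing the $k$ terms directly, separately for $m\le\sqrt N$ and $m>\sqrt N$, gives $|\psi_N-\psi|\lesssim N^{-1}e^{-m/2}$. The range $m>\pi_yN/2$ contributes $O(\langle x\rangle^2e^{-cN})$ to either version of $\Phi(g_x)$, and we omit this term below. Lemma 7 now yields

$$\mathbb E\tilde C=\sum_y\int f_y(x)\,\Phi(g_x)\,dx+O(1/N).\tag{B.1}$$

We treat one class at a time and drop its index.

**Model (B).** It suffices to consider sequences $M_N\to M$ in $\mathcal P$. Modify $\varphi$ away from $\overline\Omega$ so that it is bounded above and away from zero, with bounded first and second derivatives. Put $g_x^\circ(z)=\varphi(x+H^{1/2}z)$.

Suppose that $g,g'\lesssim1$ and that $m_g(r),m_{g'}(r)\gtrsim r^n$ for $r\le1/h$. By the bounds on $\psi$ and $\psi'$, the contributions of $|z|\le1/h$ to $\Phi(g)$ and $\Phi(g')$ differ by

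$$O\Big(\int|g-g'|\,e^{-c|z|^n}dz\Big).\tag{B.2}$$

For the functions used here, the contribution of $|z|>1/h$ is $O(e^{-cN})$. The even part of $g_x^\circ$ is $\varphi(x)+O(h^2|z|^2)$. Therefore

$$\Phi(g_x^\circ)=\varphi(x)^{-2/n}\Phi(1)+O(h^2),\qquad \Phi(g_x)-\Phi(g_x^\circ)=O\big(e^{-c(\mathrm{dist}(x,\partial\Omega)/h)^n}\big).\tag{B.3}$$

Using a partition of unity near the boundary, work in a chart where $\Omega=\{x_n<\gamma(x')\}$. Substitute $x=(x',\gamma(x')-hs)$. At each point of differentiability of $\gamma$, the function $g_x$ converges almost everywhere to $\varphi\,1\{z\cdot e<t\}$, where

$$e=\frac{M^{-1/2}\nu}{|M^{-1/2}\nu|},\qquad t=\frac{s\,\nu_n}{|M^{-1/2}\nu|}.$$

In these variables, $dx=h|M^{-1/2}\nu|\,dt\,d\mathcal H^{n-1}$. Scaling gives

$$\Phi(\varphi\,1\{z\cdot e<t\})=\varphi^{-2/n}\,\Phi(1\{z\cdot e<\varphi^{1/n}t\}).$$

Since $\mathrm{dist}(x,\partial\Omega)\gtrsim hs$, the estimates (B.2) and (B.3) allow dominated convergence:

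$$\frac1h\int_\Omega\varphi\,\big(\Phi(g_x)-\Phi(g_x^\circ)\big)dx\ \longrightarrow\ \int_{\partial\Omega}\varphi^{1-3/n}\,|M^{-1/2}\nu|\,W(e)\,d\mathcal H^{n-1},$$

where $W(e)=\int_0^\infty\big(\Phi(1\{z\cdot e<t\})-\Phi(1)\big)dt$. By rotational symmetry, $W(e)=a(\beta'I-\beta ee^T)$ for some constants $\beta,\beta'$. Substitution in (B.1) gives (3).

To see that $\beta>0$, take a unit vector $u\perp e$. Then $a\beta=u^TW(e)u-e^TW(e)e$. This is a positive mixture of integrals of $(u\cdot z)^2-(e\cdot z)^2$ over spheres $|z|=r$ with the cap $z\cdot e\ge t$ removed. Such an integral vanishes if $t\ge r$. If $\tau=t/r\in(0,1)$, it is a positive multiple of

$$\int_\tau^1(ns^2-1)(1-s^2)^{(n-3)/2}ds=\tau(1-\tau^2)^{(n-1)/2}>0 .$$

**Model (G).** Put

$$\tilde g(z)=\frac{f(x+f(x)^{-1/n}H^{1/2}z)}{f(x)},\qquad D=\frac{H^{1/2}\nabla^2f(x)H^{1/2}}{f(x)^{1+2/n}},\qquad \theta=\frac{\langle x\rangle\sqrt{\lambda_1}}{f(x)^{1/n}} .$$

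Then $\Phi(g_x)=f(x)^{-2/n}\Phi(\tilde g)$ and $\|D\|\lesssim\theta^2$. By Lemma 7, the radius at which $\tilde g$ has mass $m$ is $O(\langle x\rangle(1+m)(1+\theta))$. We claim that, for a constant $c_{n,k}$,

$$\Phi(\tilde g)=\frac{\kappa_2}nI+\frac{\kappa_4}{n(n+2)}D+c_{n,k}(\mathrm{tr}\,D)I+O(\langle x\rangle^2\theta^{5/2}).\tag{B.4}$$

If $\theta>1$, both $\Phi(\tilde g)$ and the main terms are $O(\langle x\rangle^2\theta^2)$, and the claim follows.

Let $\theta\le1$. On $|z|\le1/\theta$, identity (A.1) shows that the even part of $\tilde g$ lies between two positive constants and equals $1+\frac12z^TDz+O(\theta^4|z|^4)$. For $r\le1/\theta$, we thus have

$$m_{\tilde g}(r)=\omega r^n\Big(1+\frac{r^2\,\mathrm{tr}\,D}{2(n+2)}+O(\theta^4r^4)\Big).$$

Expand $\psi$ about $\omega r^n$, and use

$$\int zz^T(z^TDz)\,\psi(\omega|z|^n)\,dz=\frac{\kappa_4}{n(n+2)}\big(2D+(\mathrm{tr}\,D)I\big).$$

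This gives the main terms of (B.4) with error $O(\theta^4)$. On $|z|>1/\theta$ we have $m\gtrsim\theta^{-n}$. By the radius bound and the decay of $\psi$, that region contributes $O(\langle x\rangle^2\theta^4)$. The claim is proved.

In (B.1), the error in (B.4) integrates to a multiple of

$$\lambda_1^{5/4}\int\langle x\rangle^{9/2}f^{1-9/(2n)},$$

and the integral is finite for $n\ge5$. Finally, $f^{1-4/n}$ is proportional to a Gaussian density with covariance $\frac n{n-4}\Sigma$. Hence

$$\int f^{-4/n}\nabla^2f=\frac4{n-4}\Big(\int f^{1-4/n}\Big)\Sigma^{-1}.$$

Summing over the classes gives (4). □

## Appendix C. Proof of Theorem 2

Theorem 1 gives $\tilde C=aI+O(\sqrt{\lambda_1})$. We show that, for some $c>0$ and small $\lambda_1$, the bound $u^T\tilde Au\ge a+c$ holds w.o.p. for each fixed admissible $M$ and unit vector $u$. On $\mathcal E$, the norm $\|\tilde A\|$ is polynomially bounded. A polynomial net in $u$ and Lemma 9 then finish the proof.

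**Case 1: for every $y$, $f_{-y}>0$ almost everywhere on $\{f_y>0\}$.** Let $Z$ be the part of $Nu^T\tilde Au$ that comes from rescaled differences of length at most $L$. On $\mathcal E$, replacing one sample changes $Z$ by $O_L(\Lambda)$. The moment inequality gives $|Z-\mathbb EZ|\le N^{0.51}$ w.o.p.

The function $f_{-y}$ is bounded and continuous almost everywhere. As $\lambda_1\to0$, which forces $N\to\infty$, conditioning on two samples and using dominated convergence gives

$$\frac{\mathbb EZ}N\longrightarrow\sum_y\int f_y(x)\int_{|z|\le L}(u\cdot z)^2\,\psi\big(f_{-y}(x)\omega|z|^n\big)\,f_{-y}(x)\,dz\,dx ,$$

uniformly in $M$ and $u$. As $L\to\infty$, this limit increases to $\frac{\kappa_2}n\sum_y\int f_yf_{-y}^{-2/n}$, which exceeds $a$ by (2). It remains to fix a large $L$.

**Case 2: otherwise.** This occurs only under (B). Change coordinates by $M^{1/2}$, so that the metric is Euclidean and $H=h^2I$. Some $\Omega_y$ contains concentric balls $U\subset U'$, of radii $\rho$ and $2\rho$, at distance at least $\rho$ from the other supports. The radius $\rho$ can be chosen uniformly in $M$.

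Condition on the labels and on all samples outside class $y$. W.o.p. there are at least $\pi_yN/2$ labels equal to $y$, and the other samples satisfy the last condition of $\mathcal E$. Let $p(x)$ be the nearest of those other samples to $x$.

Across a Voronoi face $F$, the map $p$ jumps in the normal direction, by some length $d_F$. The divergence theorem gives

$$\sum_Fd_F\,\mathcal H^{n-1}(F\cap U')=\int_{\partial U'}p\cdot\nu\,d\mathcal H^{n-1}=O(1).$$

Put $w=N^{-1/(n+1)}$, and let $T(x)$ be the total variation of $p$ on the segment $[x,x+\epsilon wu]$. Then $\int_UT\lesssim\epsilon w$. For a small constant $\epsilon\le1$, we therefore have $T(x)\le w$ on at least half of $U$.

Take such an $x$ and a point $x'$ of its segment. Write $p=p(x)$ and $p'=p(x')$. Then $|p'-p|\le w$ and

$$0\le|x-p'|^2-|x-p|^2\le2|x-x'|\,|p'-p|\le2w^2 .$$

It follows that $|(x-p)\cdot(p'-p)|\le w^2$. Since $|x-p|\ge\rho$, all the points $p'$ lie in one ellipsoid of volume $O(w^{n+1})=O(1/N)$. So $p(\cdot)$ takes $O(\Lambda)$ values on the segment.

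For each value $p'$, the inequality $|u\cdot(x'-p')|\le s$ holds on a length of at most $2s$. Take $s=c'w/\Lambda$ with $c'$ small. Then $|u\cdot(x'-p(x'))|>s$ on at least half of the segment. By Fubini's theorem, this holds on a subset of $U'$ of volume at least $|U|/4$.

By Hoeffding's inequality, w.o.p. a fixed fraction of the samples of class $y$ falls in that subset. Hence

$$u^T\tilde Au\gtrsim s^2/h^2\gtrsim N^{2/(n(n+1))}\Lambda^{-2}\longrightarrow\infty .\qquad□$$

## Appendix D. Proof of Theorem 6

Here $J$ is a positive multiple of $\Sigma^{-1}$. So Theorem 5(ii) applies, with $v$ the unit eigenvector named in the statement. In this appendix, $f=f_1+f_2$.

**Uniform concentration.** Fix an admissible $M$. Replacing one sample affects a query $x$ only if the open $M$-ball centered at $x$ and passing through the old or the new sample contains at most one training sample. On $\mathcal E$, such a ball has probability at most $2\Lambda/N$. By Stone's lemma, $er(M)$ changes by $O(\Lambda/N)$. Thus $|er(M)-\mathbb E\,er(M)|\le N^{-0.49}$ w.o.p. This holds simultaneously on the admissible points of the net of Lemma 9.

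Almost surely for large $N$, all samples are at least $1/N$ apart, because the failure probabilities $O(N^{2-n})$ are summable. Move an admissible $M\in\mathcal P$ to the nearest net point. If this changes the nearest neighbor of a query with $|x|\le\ln N$, then for some $i\ne j$,

$$\big|\,\|x-x_i\|_M^2-\|x-x_j\|_M^2\,\big|\lesssim N^{-20}\Lambda .$$

Such queries lie in at most $N^2$ slabs of width $O(N^{-18}\Lambda)$. The error therefore changes by $o(1)$, uniformly in $M$. It remains to study expectations along deterministic sequences of metrics.

**The limiting error.** Suppose that $H\to b\,vv^T$, with $0\le b\le1$. Let $(x,y)$ be a query, and let $(x+H^{1/2}z,y')$ be its nearest neighbor. The joint density of $(x,y,z,y')$ is

$$f_y(x)\,f_{y'}(x+H^{1/2}z)\,\big(1-m(|z|)/N\big)^{N-1},\qquad m(r)=\int_{|z'|\le r}f(x+H^{1/2}z')\,dz'.$$

It converges pointwise to the probability density $f_y(x)f_{y'}(x+\tau v)e^{-m_b(|z|)}$. Here $\tau=\sqrt b\,v\cdot z$, and $m_b$ is $m$ evaluated at $H=b\,vv^T$. By Scheffé's lemma, the expected error converges to the probability $\mathcal R(b)$ that $y\ne y'$ under this density. In particular, $\mathcal R(0)=R_{NN}$, which proves the assertion for fixed $M$.

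Put $\alpha_y=v^T\Sigma^{-1}(x-\mu_y)$. Averaging over $\pm z$ and using (A.1), we obtain

$$\mathcal R(b)=\int\big(f_1+(f_2-f_1)\,\mathbb E_x\,p_\tau\big)dx,\qquad p_\tau=\frac{f_1\cosh(\tau\alpha_1)}{f_1\cosh(\tau\alpha_1)+f_2\cosh(\tau\alpha_2)},$$

where $\mathbb E_x$ averages over $z$ given $x$. Expanding the log-odds gives

$$p_\tau-p_0=\frac{\tau^2}2\,\frac{f_1f_2}{f^2}(\alpha_1^2-\alpha_2^2)+o(\tau^2),\qquad |p_\tau-p_0|\lesssim\langle x\rangle^2\tau^2 .$$

Identity (A.1) also gives $m_b(r)\gtrsim f(x)r^{n-1}\min(r,1)$, so $\mathbb E_x|z|^2\lesssim f(x)^{-2/(n-1)}$. At $b=0$, the mean of $(v\cdot z)^2$ is a constant multiple of $f(x)^{-2/n}$. Dominated convergence, first in $z$ and then in $x$, yields

$$\lim_{b\downarrow0}\frac{\mathcal R(b)-R_{NN}}b=c_n\int(f_2-f_1)\,\frac{f_1f_2}{f^{2+2/n}}\,(\alpha_1^2-\alpha_2^2)\,dx,\qquad c_n>0.\tag{D.1}$$

**The sign.** Translate so that $\mu_2=-\mu_1$. Put $\xi=\Sigma^{-1/2}x$, $d=\Sigma^{-1/2}\mu_1$ and $w=\Sigma^{-1/2}v$. Then

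$$\alpha_1^2-\alpha_2^2=-4(w\cdot d)(w\cdot\xi).$$

The other factors in (D.1) are unchanged when the component of $\xi$ orthogonal to $d$ changes sign. We may therefore replace this expression by $-4(w\cdot d)^2(d\cdot\xi)/|d|^2$. The factor $f_2-f_1$ has the sign of $-d\cdot\xi$, and $w\cdot d=v^T\Sigma^{-1}\mu_1\ne0$ by hypothesis. So (D.1) is positive, and $\mathcal R(b)\ge R_{NN}+cb$ for some $c>0$ and all small $b$.

Finally, take $l_N$ from Theorem 5(ii) with $\varepsilon$ small. Every subsequence has a further subsequence along which $H\to b\,vv^T$ for some $b\in[\varepsilon,2\varepsilon]$. Along it, $er(Q_{l_N})\to\mathcal R(b)$. The theorem follows with $\delta=c\varepsilon$. □

## References

[1] K. Fukunaga, J.M. Mantock, Nonparametric discriminant analysis, IEEE Trans. Pattern Anal. Mach. Intell. 5 (1983) 671–678.

[2] M. Bressan, J. Vitrià, Nonparametric discriminant analysis and nearest neighbor classification, Pattern Recognition Letters 24 (2003) 2743–2749.

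[3] S. Yan, D. Xu, B. Zhang, H.J. Zhang, Q. Yang, S. Lin, Graph embedding and extensions: a general framework for dimensionality reduction, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 40–51.

[4] T. Hastie, R. Tibshirani, Discriminant adaptive nearest neighbor classification, IEEE Trans. Pattern Anal. Mach. Intell. 18 (1996) 607–616.

[5] K.Q. Weinberger, L.K. Saul, Distance metric learning for large margin nearest neighbor classification, J. Mach. Learn. Res. 10 (2009) 207–244.

[6] Y. Sun, Iterative RELIEF for feature weighting: algorithms, theories and applications, IEEE Trans. Pattern Anal. Mach. Intell. 29 (2007) 1035–1051.

[7] C.-C. Chang, Generalized iterative RELIEF for supervised distance metric learning, Pattern Recognition 43 (2010) 2971–2981.

[8] C.-C. Chang, A boosting approach for supervised Mahalanobis distance metric learning, Pattern Recognition 45 (2012) 844–862.

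[9] C.M. Petty, Surface area of a convex body under affine transformations, Proc. Amer. Math. Soc. 12 (1961) 824–828.

[10] A. Giannopoulos, M. Papadimitrakis, Isotropic surface area measures, Mathematika 46 (1999) 1–13.

[11] P.J. Rousseeuw, K. Van Driessen, A fast algorithm for the minimum covariance determinant estimator, Technometrics 41 (1999) 212–223.

[12] T.M. Cover, P.E. Hart, Nearest neighbor pattern classification, IEEE Trans. Inform. Theory 13 (1967) 21–27.

[13] A.G. Percus, O.C. Martin, Scaling universalities of kth-nearest neighbor distances on closed manifolds, Adv. Appl. Math. 21 (1998) 424–436.

[14] E. Liitiäinen, A. Lendasse, F. Corona, A boundary corrected expansion of the moments of nearest neighbor distributions, Random Structures and Algorithms 37 (2010) 223–247.

[15] T.B. Berrett, R.J. Samworth, M. Yuan, Efficient multivariate entropy estimation via k-nearest neighbour distances, Ann. Statist. 47 (2019) 288–318.

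[16] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart, Moment inequalities for functions of independent random variables, Ann. Probab. 33 (2005) 514–560.

[17] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

[18] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323–375.
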